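# The accelerated Krasnosel'skiĭ–Mann iteration with arbitrary inertial parameters in [0,1]: exact relaxation range and last-iterate rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Krasnosel'skiĭ–Mann iteration with a constant relaxation parameter $\lambda$, a convex combination step with constant parameter $\mu\in[0,1)$, and an inertial step with parameters $\beta_k\in[0,\beta]$, where $\beta\le1$. For a nonexpansive mapping with a fixed point in a real Hilbert space, we prove weak convergence whenever $0<\lambda<1/(1+\beta+\beta\mu)$. The sequence $\{\beta_k\}$ is otherwise arbitrary and may depend on the iterates. Under the same assumptions, the residual of the last iterate is $o(1/\sqrt k)$. Neither the bound on $\lambda$ nor the exponent $1/2$ can be improved. We also show that convergence can fail in this range if the mapping is replaced by a sequence of nonexpansive mappings with a common fixed point.

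**Keywords.** Krasnosel'skiĭ–Mann iteration, convex combination, non-monotone inertia, last-iterate rate.

**2020 Mathematics Subject Classification.** 47H09, 47J26, 65K05, 90C25.

## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space and $T:\mathcal H\to\mathcal H$ is *nonexpansive*, that is,
$$\|Tx-Ty\|\le\|x-y\|\qquad\forall x,y\in\mathcal H .$$
We want to approximate a point of $\mathrm{Fix}(T)=\{x:Tx=x\}$, which is assumed to be nonempty. The classical method is the Krasnosel'skiĭ–Mann (KM) iteration [11, 15]
$$x^{k+1}=(1-\lambda)x^k+\lambda Tx^k,\qquad\lambda\in(0,1),$$
which underlies many splitting algorithms [1]. Its residual $\|Tx^k-x^k\|$ is $O(1/\sqrt k)$ [3], and even $o(1/\sqrt k)$ [5].

Dong, Cho and Rassias [6] added two extrapolation steps:
$$\begin{cases}y^k=x^k+\alpha_k(x^k-x^{k-1}),\\ z^k=x^k+\beta_k(x^k-x^{k-1}),\\ x^{k+1}=(1-\lambda_k)y^k+\lambda_kTz^k.\end{cases}$$
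Cortild and Peypouquet [4], building on [16], enlarged the admissible parameter range of this scheme. For $\alpha_k\equiv0$ and constant $\lambda$, they obtain weak convergence when $\{\beta_k\}\subset[0,\beta]$ is nondecreasing, $\beta\le1$ and $\lambda(1+\beta)<1$. In the nonexpansive setting, the rates in [4, 16] concern the best of the first $k$ residuals.

Dong, Li and Cho [7] used convex combinations of past iterates in place of extrapolations; see also [14]. Lv and Mo [13] then took one step of each kind:
$$\begin{cases}y^{k+1}=(1-\mu)x^k+\mu y^k,\\ z^{k+1}=x^k+\beta_k(x^k-x^{k-1}),\\ x^{k+1}=(1-\lambda)y^{k+1}+\lambda Tz^{k+1}.\end{cases}\tag{1.1}$$
They call this the accelerated KM iteration. Their Theorem 3.1 gives weak convergence, without a rate, under the following assumptions: $\mu\in[0,1)$; $\{\beta_k\}$ is nondecreasing with $\beta_1=0$ and $\sup\beta_k<1$; and, for some $\delta\in(0,1)$ and $\eta>0$,
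$$(\mu+\delta\lambda)\big(\lambda\beta_k(1+\beta_k)+\eta\big)+\delta\lambda<\delta.\tag{1.2}$$

We improve this theorem in three ways, for $\mu\in[0,1)$ and $\beta_k\in[0,\beta]$ with $\beta\le1$.

1. Condition (1.2) is replaced by $\lambda(1+\beta+\beta\mu)<1$. This is necessary and sufficient for convergence for all $T$, all such sequences $\{\beta_k\}$ and all initial points.
2. No monotonicity or other regularity of $\{\beta_k\}$ is required. Restarts and adaptive choices are therefore allowed.
3. The last iterate satisfies $\|Tx^k-x^k\|=o(1/\sqrt k)$.

The second and third points go beyond [4] even for $\mu=0$. The faster rate $o(1/k)$ of [2] concerns a different scheme, whose momentum coefficient tends to one.

The convergence proofs in [4, 13, 16] derive their energy estimates from the inequality $\|Tz-p\|\le\|z-p\|$, $p\in\mathrm{Fix}(T)$. Example 4.3 shows that this inequality cannot give our result. We therefore also compare the iterates with one another, using weights adapted to $\{\beta_k\}$. Summing such inequalities with nonnegative multipliers is the principle behind performance estimation [8] and integral quadratic constraints [12]. Our weights $h_k$ are an analogue of Kolmogorov's absolute probabilities [10], and comparing all pairs of iterates is in the spirit of Kobayashi [9]. To our knowledge, Lemmas 2.2 and 3.3 are new.

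Section 2 contains the auxiliary results, including a general tool for last-iterate estimates. Section 3 proves the main theorem, and Section 4 gives examples showing its sharpness.

## 2. Preliminaries

We write $t^+=\max\{t,0\}$ and $t^-=\max\{-t,0\}$. For $s\in\mathbb R$ and $x,y\in\mathcal H$,
$$\|sx+(1-s)y\|^2=s\|x\|^2+(1-s)\|y\|^2-s(1-s)\|x-y\|^2.\tag{2.1}$$

Let $\ell^2=\ell^2(\mathbb Z;\mathcal H)$, with norm $\|\cdot\|_2$. Let $(\Delta a)_i=a_i-a_{i-1}$, and let $\mathbf 1$ be the scalar sequence of ones. A real matrix $N=(N_{ij})_{i,j\in\mathbb Z}$ is *local* if $|N_{ij}|\le C\vartheta^{|i-j|}$ for some $C>0$ and $\vartheta\in(0,1)$. Local matrices are closed under sums and products, and they act boundedly on $\ell^2$ and on bounded sequences. Since the shift of $a$ by $j$ places differs from $a$ by at most $|j|\,\|\Delta a\|_2$ in $\ell^2$, every bounded sequence $a$ satisfies
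$$\big\|\big((Na)_i-(N\mathbf 1)_ia_i\big)_i\big\|_2\le C'\|\Delta a\|_2,\tag{2.2}$$
where $C'$ depends only on $C$ and $\vartheta$.

**Lemma 2.1.** *Let $I$ be a finite set, let $h_i>0$ and $p_i\in\mathbb R$ for $i\in I$, and let $\sigma>0$ be a step function on $\mathbb R$ with finitely many jumps. For all data $r_i\in\mathcal H$ there is a unique continuous piecewise linear $f:\mathbb R\to\mathcal H$ such that, with $u_i=r_i-f(p_i)$,*
$$\sum_{i\in I}h_iu_i=0,\qquad \sigma(t)f'(t)=-\sum_{p_i<t}h_iu_i\quad\text{a.e.}\tag{2.3}$$
*Moreover, $f(p_i)=\sum_jS_{ij}r_j$, where $S$ does not depend on the data, $S_{ij}\ge0$, $\sum_jS_{ij}=1$ and $h_iS_{ij}=h_jS_{ji}$. In particular, for all $\xi_i\in\mathcal H$,*
$$\sum_ih_i\langle u_i,\xi_i\rangle=\frac12\sum_{i,j}h_iS_{ij}\langle r_i-r_j,\xi_i-\xi_j\rangle.\tag{2.4}$$

*Proof.* Let $t_1<t_2<\cdots$ be the distinct points among the $p_i$, and put $m_l=\sum_{p_i=t_l}h_i$. Let $\mathcal L$ be the Laplacian of the path with edge weights $(\int_{t_l}^{t_{l+1}}\sigma^{-1})^{-1}$. Then (2.3) amounts to the linear system
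$$(\operatorname{diag}(m_l)+\mathcal L)\,(f(t_l))_l=\Big(\sum_{p_i=t_l}h_ir_i\Big)_l .$$
Its matrix is symmetric and strictly diagonally dominant, with nonpositive off-diagonal entries. Its inverse is therefore symmetric and entrywise nonnegative. Constant data give a constant $f$. The properties of $S$ follow, and (2.4) follows by symmetrization. □

The next lemma replaces the monotonicity of the residual, on which the usual last-iterate proof for the KM iteration rests.

**Lemma 2.2.** *Let $h_i\in[\frac12,\frac32]$, let $\{w_i\}$ be bounded and nonnegative, and let $B$ be local. With $H=\operatorname{diag}(h_i)$ and $W=\operatorname{diag}(w_i)$, define*
$$(Ma)_i=h_{i-1}a_{i-1}+(\Delta Ba)_i,\qquad\tilde B=B+H^{-1}\Delta^*WM,\qquad A=2H\tilde B-H^2 .$$
*Assume that $\langle a,Aa\rangle\ge c\|a\|_2^2$ on $\ell^2$ for some $c>0$. Let $r\in\ell^2$ and $\xi=(\xi_i)$ satisfy $\Delta\xi=Mr$ and*
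$$\langle r_i-r_j,\xi_i-\xi_j\rangle\le0\qquad\forall i,j\ge1.\tag{2.5}$$
*Then there are $C>0$ and $\hat\vartheta\in(0,1)$, depending only on $c$, $\sup w_i$ and the locality constants of $B$, such that*
$$\|r_n\|^2\le C\sum_{j\in\mathbb Z}\hat\vartheta^{|j-m|}\|r_j\|^2\qquad\text{for all }2\le m\le n.$$

*Proof.* Let $L$ be a large integer, to be fixed at the end. Constants $C$ and $O(\cdot)$ do not depend on $L,m,n$ or $r$. Let $\vartheta$ be a common decay rate of $M$ and $\tilde B$, and put $\gamma_j=\sum_i\vartheta^{|i-j|}\|r_i\|^2$.

*Step 1: smoothing.* Choose $\tau_i\in\mathbb R$ with $\tau_{i+1}-\tau_i=h_i$, and put $p_i=\tau_i+(\tilde B\mathbf 1)_i$, so that $|p_i-\tau_i|\le C$. Let $I=\{m,\dots,n\}$ and $I'=\{m,\dots,n+1\}$, and set
$$\varpi(t)=\sum_{k\in I'}w_k(M\mathbf 1)_k\big(1_{t<p_k}-1_{t<p_{k-1}}\big),\qquad\sigma=L^2-\varpi .$$
Since $|\varpi|\le C$, we have $L^2/2\le\sigma\le2L^2$ for large $L$.

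Let $f$ be given by Lemma 2.1. Put $f_i=f(p_i)$ for all $i\in\mathbb Z$ and $f_\pm=f(\pm\infty)$. Write $r_i=f_i+u_i+u_i^\circ$, where $u$ vanishes outside $I$ and $u^\circ$ vanishes on $I$. Define
$$g_i=\frac1L\sum_{j<i}h_ju_j,\qquad\mathcal D=\|u\|_2^2+\|g\|_2^2,\qquad\Gamma=\gamma_m+\gamma_n+\|f_-\|^2+\|f_+\|^2 .$$
Note that $g_i=0$ for $i\le m$ and for $i>n$. The symbol $[s]$ will denote a sequence whose $\ell^2$ norm is at most $Cs\sqrt{\mathcal D}$. For example, $\Delta g=[L^{-1}]$.

If $|t-p_i|\le C$, then by (2.3) the vector $\sigma(t)f'(t)+Lg_i$ is a signed sum of terms $h_ju_j$ with $|j-i|$ bounded. Also $|L^{-1}-L/\sigma|\le CL^{-3}$. Hence
$$\operatorname*{ess\,sup}_{|t-p_i|\le C}\|f'(t)+g_i/L\|=[L^{-2}]_i .\tag{2.6}$$
In particular, $\Delta(f_i)=[L^{-1}]$ and $\int\|f'\|^2\le C\mathcal D/L^2$.

Let $\Phi$ be a primitive of $f$. We have $\int_{\tau_i}^{\tau_{i+1}}(t-p_i)\,dt=-(A\mathbf 1)_i/2$. So (2.2) and (2.6) give
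$$\begin{aligned}\Phi(p_i)-\Phi(\tau_i)&=(\tilde Bf)_i+[L^{-1}]_i,\\ \Phi(\tau_{i+1})-\Phi(\tau_i)&=h_if_i+\frac{(A\mathbf 1)_i}{2L}g_i+[L^{-2}]_i .\end{aligned}\tag{2.7}$$

The function $f$ is constant to the left of $p_m-C$ and to the right of $p_n+C$, and $g_m=g_{n+1}=0$. Thus (2.6) shows that $f_j$ is within $C\sqrt{\mathcal D}/L^2$ of $f_-$ for $j<m$, and of $f_+$ for $j>n$. Consequently,
$$\|u^\circ_{m-1}\|+\|u^\circ_{n+1}\|+\|\tilde Bu^\circ\|_{\ell^2(I')}+\|Mu^\circ\|_{\ell^2(I')}\le C\big(\sqrt\Gamma+\sqrt{\mathcal D}/L^2\big).\tag{2.8}$$

*Step 2: an energy inequality.* By (2.4) and (2.5),
$$\sum_{i\in I}h_i\langle u_i,\xi_i\rangle+\sum_{k\in I'}w_k\langle(\Delta r)_k,(Mr)_k\rangle\le0 .$$
On $I$ we have $\xi_i=\text{const}+\sum_{m\le j<i}h_jr_j+(Br)_i$. Since $\sum h_iu_i=0$ and $\Delta u$ is supported in $I'$, the inequality reads $\Sigma_1+\Sigma_2\le0$, where
$$\Sigma_1=\sum_{i\in I}h_i\Big\langle u_i,\sum_{m\le j<i}h_jr_j+(\tilde Br)_i\Big\rangle,\qquad\Sigma_2=\sum_{k\in I'}w_k\big\langle(\Delta f+\Delta u^\circ)_k,(Mr)_k\big\rangle .$$

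Insert $r=u+u^\circ+f$ in $\Sigma_1$. The term $u$ contributes $\frac12\langle u,Au\rangle$. By (2.8), the term $u^\circ$ contributes $O(\sqrt{\mathcal D\Gamma}+\mathcal D/L)$. For the term $f$, we use (2.7) and $\sum_{i>j}h_iu_i=-Lg_{j+1}$, and then (2.3) and (2.2). Its contribution is
$$\sum_ih_i\langle u_i,\Phi(p_i)\rangle+\frac12\sum_j(A\mathbf 1)_j\langle g_j,g_{j+1}\rangle+O(\mathcal D/L)=\int\sigma\langle f',f\rangle+\frac12\langle g,Ag\rangle+O(\mathcal D/L).$$

In $\Sigma_2$, the sequence $\Delta u^\circ$ is nonzero only at $k=m$ and $k=n+1$, where $\|(Mr)_k\|\le C\sqrt\Gamma$. On $I'$, the sequence $(Mr)_k-(M\mathbf 1)_kf_k$ has $\ell^2$ norm $O(\sqrt{\mathcal D}+\sqrt\Gamma)$, by (2.2) and (2.8). Since $\Delta f=[L^{-1}]$,
$$\Sigma_2=\frac12\sum_{k\in I'}w_k(M\mathbf 1)_k\big(\|f_k\|^2-\|f_{k-1}\|^2\big)+O(\mathcal D/L+\Gamma)=\int\varpi\langle f',f\rangle+O(\mathcal D/L+\Gamma).$$

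Because $\sigma+\varpi=L^2$, we obtain
$$\frac{L^2}2\big(\|f_+\|^2-\|f_-\|^2\big)+\frac c2\mathcal D\le C\big(\mathcal D/L+\Gamma+\sqrt{\mathcal D\Gamma}\big).$$
For large $L$ this yields $L^2\|f_+\|^2+\mathcal D\le C(L^2\|f_-\|^2+\gamma_m+\gamma_n)$.

For $n-2L\le i\le n$ we have $\|f_i-f_+\|^2\le CL\int\|f'\|^2\le C\mathcal D/L$. Hence, if $n\ge m+2L$,
$$\sum_{i=n-2L}^n\|r_i\|^2\le C\big(\mathcal D+L\|f_+\|^2\big)\le C\big(L^2\|f_-\|^2+\gamma_m+\gamma_n\big).\tag{2.9}$$

*Step 3: the left endpoint.* Let $p_l=\min_{i\in I}p_i$, so that $f_-=\sum_jS_{lj}r_j$. Let $\psi\ge0$ be the scalar function given by Lemma 2.1 for the data $1_{j=l}/h_l$. Then $S_{lj}=h_j\psi(p_j)$. For a.e. $t>p_l$, (2.3) gives
$$\sigma(t)\psi'(t)=-\Psi(t),\qquad\Psi(t):=\sum_{p_j\ge t}S_{lj}.$$

Suppose that $t\ge p_l$ and $\Psi(t+6L)>0$. On $[t,t+3L]$ we have
$$\psi\ge\int_{t+3L}^{t+6L}\frac\Psi\sigma\ge\frac{3}{2L}\Psi(t+6L).$$
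The weights $h_j$ with $j\in I$ and $p_j\in[t,t+3L]$ sum to at least $3L-C\ge2L$. Therefore $\Psi(t)\ge3\Psi(t+6L)$.

It follows that $S_{lj}\le\Psi(p_j)\le C\hat\vartheta^{j-m}$ with $\hat\vartheta=3^{-1/(12L)}$, and $\hat\vartheta\ge\vartheta$ for large $L$. By convexity,
$$\|f_-\|^2+\gamma_m\le C\hat\gamma_m,\qquad\hat\gamma_m:=\sum_j\hat\vartheta^{|j-m|}\|r_j\|^2 .$$

*Step 4: the right endpoint.* Put $Z_n=\sum_{i=n-L}^n\|r_i\|^2$ and $Z=\sup_{n\ge m+2L}Z_n<\infty$. Let $n\ge m+2L$. Apply (2.9) with each of the endpoints $n,\dots,n+L$, and average. This gives
$$Z_n\le CL^2\hat\gamma_m+\frac CL\sum_j\vartheta^{\operatorname{dist}(j,[n,n+L])}\|r_j\|^2 .$$
In the last sum, the indices $j<m+L$ contribute at most $\gamma_m$. The other indices, split into blocks of length $L+1$, contribute at most $CZ$. Thus $Z\le CL^2\hat\gamma_m+CZ/L$.

Fixing $L$ large enough proves the claim for $n\ge m+2L$. For $m\le n<m+2L$, we simply have $\|r_n\|^2\le\hat\vartheta^{-2L}\hat\gamma_m$. □

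**Lemma 2.3** ([1, Theorem 4.27])**.** *If $x^k\rightharpoonup x$ and $Tx^k-x^k\to0$, then $x\in\mathrm{Fix}(T)$.*

**Lemma 2.4** ([1, Lemma 2.47])**.** *Let $F\subset\mathcal H$ be nonempty. Suppose that $\|x^k-p\|$ converges for each $p\in F$ and that all weak sequential cluster points of $\{x^k\}$ lie in $F$. Then $\{x^k\}$ converges weakly to a point of $F$.*

## 3. The Accelerated Krasnosel'skiĭ–Mann Iteration with Arbitrary Inertia

**Algorithm (aKM).** Choose $x^{-1},x^0,y^0\in\mathcal H$. For $k\ge0$, select $\beta_k$ and compute $y^{k+1},z^{k+1},x^{k+1}$ from (1.1).

Our conditions on the parameters are:

**(C1)** $\mu\in[0,1)$, $\beta\in[0,1]$, and $\beta_k\in[0,\beta]$ for all $k$;

**(C2)** $0<\lambda<\dfrac1{1+\beta+\beta\mu}$.

They are assumed throughout this section, and all constants depend only on $\lambda,\mu,\beta$. Put $\beta_k=0$ for $k<0$, and define
$$\kappa=\frac{1-\lambda}\lambda,\quad\kappa_0=\beta(1+\mu),\quad\varepsilon=\kappa-\kappa_0,\quad q=\lambda\beta,\quad\delta_k=\beta-\beta_k .$$
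Condition (C2) means that $\varepsilon>0$. It implies
$$q\le\min\Big\{\lambda,\,1-\lambda,\,\frac1{2+\mu}\Big\},\qquad q(1+\mu)\le\frac{\kappa_0}{1+\kappa_0},\qquad\frac q{1-\lambda\mu}=\frac\beta{1+\kappa-\mu}\le\frac12 .\tag{3.1}$$

A power series $K(\zeta)=\sum_{i\ge0}K_i\zeta^i$ with summable nonnegative coefficients acts on bounded sequences by $(Ka)_k=\sum_iK_ia_{k+i}$. Let
$$R(\zeta)=\frac{\mu(1-\lambda)\zeta}{1-\lambda\mu\zeta},\qquad\rho=R(1)\le\mu .$$
We first construct two sequences of weights.

**Lemma 3.1.** *There are sequences $\eta,\nu,h$ on $\mathbb Z$ such that*
$$\eta_k=\beta-\beta_kh_k,\qquad\nu=R\eta,\qquad h_k=1+\lambda(\nu_{k+1}-\eta_{k+1}),\tag{3.2}$$
*with $\eta_k\in[-\frac\beta2,\beta]$, $\nu_k\in[-\frac{\rho\beta}2,\rho\beta]$ and $h_k\in[\frac12,\frac32]$. If $b_k=\beta_kh_k$, $P_k=(1+\kappa)h_{k-1}$ and $\pi_0=1+\kappa-\beta-\mu+\beta\mu>0$, then*
$$P_k=1+\kappa+\nu_k-\eta_k=\pi_0+b_k+\mu(h_k-b_{k+1}).\tag{3.3}$$

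*Proof.* Given $\eta$ with values in $[-\beta/2,\beta]$, define $\nu$ and $h$ by (3.2). By (3.1),
$$-\tfrac12\le-q(1+\tfrac\mu2)\le h_k-1\le q(\mu+\tfrac12)\le\tfrac12 .$$
Hence $\beta-\beta_kh_k\in[-\beta/2,\beta]$. The map $\eta\mapsto(\beta-\beta_kh_k)_k$ has Lipschitz constant at most $q(1+\rho)<1$ in the supremum norm, so it has a fixed point. Finally,
$$\nu_k=\lambda\mu\nu_{k+1}+\mu(1-\lambda)\eta_{k+1}=\mu(h_k-1+\eta_{k+1}),$$
which gives (3.3). □

Define
$$\Lambda=\frac{1+2\beta}{(1+\mu)(1+\kappa_0)},\qquad\varphi_k=1-\frac{\delta_k}{1+2\beta},$$
$$\chi_k=2\beta\mu\,\nu_k^-+(1-\mu-\kappa)^+\nu_k^+,\qquad m_k=(1+\beta)\eta_k^-+\Lambda\chi_k .$$
We will use the two estimates
$$\Lambda\mu\le\frac1{1+\mu},\qquad(1-\mu-\kappa)^+\rho\le\frac{\mu(1-\mu)}5.\tag{3.4}$$
The first follows from $\mu(1+2\beta)\le1+\kappa_0$. For the second, write $\kappa=s(1-\mu)$. Then $\rho=\mu s/(1+s)$, and $s(1-s)\le(1+s)/5$.

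**Lemma 3.2.** *There is a sequence $w_k\ge0$ such that*
$$(1+2\beta)^2(w_{k-1}-\varphi_kw_k)=m_k,\qquad(1-\mu)^2w_k\le\mu\Big(\frac5{12}+\frac{(1-\mu)^3}3\Big).\tag{3.5}$$

*Proof.* *Step 1: a majorant of $m_k$.* Put $e_k=\nu_k-\eta_k$. By (3.2), $\eta_k=\delta_k-\lambda\beta_ke_{k+1}$. Hence $|\eta|\le\delta+q\zeta(1+R)|\eta|$, and iteration gives
$$|\eta|\le G\delta,\qquad G=\frac1{1-q\zeta(1+R)},\qquad G(1)\le1+\kappa_0 .$$

We also have $\eta_k=\delta_kh_k-qe_{k+1}\ge-qe_{k+1}$ and $\nu_k=\mu\nu_{k+1}-\mu(1-\lambda)e_{k+1}$. With $c=q-\mu(1-\lambda)$, it follows that
$$e_k\le\mu\nu_{k+1}+ce_{k+1}=(\mu+c)\nu_{k+1}-c\eta_{k+1},$$
where $\mu+c=q+\lambda\mu\ge0$. Since $\eta_k^-\le qe_{k+1}^+$, we obtain $\eta^-\le JG\delta$, where
$$J=\frac{q\mu\zeta^2R}{1-c\zeta}\quad\text{if }c\ge0,\qquad J=q\zeta^2\big((\mu+c)R-c\big)\quad\text{if }c<0 .$$
Moreover, $\nu^-\le R\eta^-$ and $\nu^+\le R|\eta|$. Therefore $m\le K\delta$ with
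$$K=(1+\beta)JG+2\beta\mu\Lambda\,RJG+(1-\mu-\kappa)^+\Lambda\,RG .$$

*Step 2: estimates for these series.* If $c\ge0$, then $1-c\ge(1+\mu)(1-\lambda)$, and (3.1) gives
$$J(1)\le\frac{\mu^2q}{(1+\mu)(1-\lambda\mu)}\le\frac{\mu^2}{2(1+\mu)}.\tag{3.6}$$
If $c<0$, we use $\rho\le\mu(1-q)/(1-q\mu)$, which follows from $q\le\lambda$, and $q\mu\le1/3$. Then
$$J(1)=q\big(\rho-q(1-\rho)\big)\le\frac{q(\mu-q)}{1-q\mu}\le\frac{3\mu^2}8.\tag{3.7}$$

For a series $F$, let $\ell(F)=F'(1)/F(1)$, with $\ell(0)=0$. This quantity is subadditive under products. By (3.1) and $qG(1)\le\beta$,
$$\beta\ell(R)\le\frac\beta{1-\lambda\mu}\le\beta+\frac\mu2,\qquad\ell(G)=qG(1)\big(1+\rho+\rho\ell(R)\big)\le1+\frac{5\mu}2 .$$
If $c\ge0$, then $c\le q(1-\mu)\le(1-\mu)/2$, so that $c/(1-c)\le1-\mu$. In both cases, therefore, $\ell(J)\le3-\mu+\ell(R)$. Consequently,
$$\begin{aligned}1+2\beta+\beta\ell(RG)&\le1+4\beta+\tfrac\mu2(1+5\beta)\le(1+2\beta)(\tfrac53+\mu),\\ 1+2\beta+\beta\ell(F)&\le1+8\beta+\mu(1+\tfrac32\beta)\le(1+2\beta)(3+\mu)\qquad\text{for }F=JG,\ RJG .\end{aligned}$$
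We also have
$$\frac{(1+\beta)G(1)}{1+2\beta}\le\frac{4+2\mu}3,\qquad\frac{\Lambda G(1)}{1+2\beta}\le\frac1{1+\mu},\qquad\frac{2\beta\mu\rho}{1+\mu}\le\mu .$$
Together with (3.4), these bounds give
$$\frac{(1+2\beta)K(1)+\beta K'(1)}{(1+2\beta)^2}\le\frac{J(1)(3+\mu)(4+5\mu)}3+\frac{\mu(1-\mu)}3.\tag{3.8}$$

Recall that $\mu(1-\mu)^2\le\frac4{27}$ and $\mu^2(1-\mu)^2\le\frac1{16}$. After multiplication by $(1-\mu)^2$, the first term on the right of (3.8) is at most
$$\mu\cdot\frac{\mu(1-\mu)^2(6+5\mu)}3\le\frac\mu3\Big(\frac{24}{27}+\frac5{16}\Big)\le\frac{5\mu}{12}\qquad\text{in case (3.6)},$$
$$\mu\cdot\frac{\mu(1-\mu)^2(12+24\mu)}8\le\frac\mu8\Big(\frac{48}{27}+\frac{24}{16}\Big)\le\frac{5\mu}{12}\qquad\text{in case (3.7)}.$$

*Step 3: construction.* Let
$$\widehat W_k=\sum_{i\ge0}K_i\,(1+2\beta+\beta_{k+1}+\dots+\beta_{k+i}).$$
Then $(1+2\beta)K(1)\le\widehat W_k\le(1+2\beta)K(1)+\beta K'(1)$, and $\widehat W_{k-1}-\widehat W_k=(K\delta)_k-K(1)\delta_k$. Thus $\widehat W_{k-1}\ge\varphi_k\widehat W_k+m_k$. Iterating this inequality shows that
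$$(1+2\beta)^2w_{k-1}:=\sum_{j\ge k}\varphi_k\cdots\varphi_{j-1}m_j\le\widehat W_{k-1}.$$
This sequence satisfies (3.5). □

Next we separate the linear part of (1.1) from $T$. Given any sequence $v=(v_k)_{k\in\mathbb Z}$ in $\mathcal H$ and a point $y^0$, define
$$\begin{gathered}y^{k+1}=y^k+(1-\mu)v_k,\qquad x^k=y^k+v_k,\qquad d_k=x^k-x^{k-1}=v_k-\mu v_{k-1},\\ z^{k+1}=x^k+\beta_kd_k,\qquad t^{k+1}=y^{k+1}+(1+\kappa)v_{k+1},\\ r_k=t^{k+1}-z^{k+1}=(1+\kappa)v_{k+1}-(\mu+\beta_k)v_k+\mu\beta_kv_{k-1}.\end{gathered}\tag{3.9}$$
For an orbit of aKM, take $v_k=x^k-y^k$ for $k\ge0$ and $v_k=0$ for $k<0$. Then (3.9) reproduces $x^k,y^k$ for $k\ge0$, and it reproduces $z^{k+1}$ and $t^{k+1}=Tz^{k+1}$ for $k\ge1$.

Since $\lambda(\mu+\beta+\beta\mu)<1$, a Neumann series shows that the banded map $v\mapsto r$ has a local inverse. Put
$$\alpha=\frac{1-\mu}{\pi_0},\qquad s_k=y^k+\alpha(P_kv_k-\mu b_kv_{k-1}),\qquad\xi_k=\frac{t^{k+1}+z^{k+1}}{2\alpha}.$$
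By (3.3),
$$s_{k+1}=s_k+\alpha h_kr_k .$$
The vector $\xi_k-s_k/\alpha$ is a combination of $v_{k-1},v_k,v_{k+1}$ with bounded coefficients. For $v\in\ell^2$ it therefore equals $(Br)_k$, where $B$ is a local matrix.

Let $M$ and $A$ be associated with $h,w,B$ as in Lemma 2.2. Then $\Delta\xi=Mr$. Define
$$\begin{aligned}Q_k&=2h_k\langle r_k,(Br)_k\rangle-h_k^2\|r_k\|^2,\\ I_k&=\|t^{k+1}-t^k\|^2-\|z^{k+1}-z^k\|^2=2\alpha\langle(\Delta r)_k,(Mr)_k\rangle .\end{aligned}$$
Expanding the squares gives, for every $p\in\mathcal H$,
$$h_k\big(\|t^{k+1}-p\|^2-\|z^{k+1}-p\|^2\big)=\frac{\|s_{k+1}-p\|^2-\|s_k-p\|^2}\alpha+\alpha Q_k.\tag{3.10}$$

**Lemma 3.3.** *For every $v\in\ell^2$,*
$$\alpha\langle r,Ar\rangle=\sum_k(\alpha Q_k+w_kI_k)\ge\varepsilon\|v\|_2^2 .$$

*Proof.* The equality is the definition of $A$. By density, we may assume that $v$ has finite support. We may also assume that $y^k=0$ for very negative $k$. Let $y^\infty$ be the eventual value of $y^k$, and write
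$$V_k=\|v_k\|^2,\qquad D_k=\|d_k\|^2,\qquad N_k=\|v_k+v_{k-1}\|^2 .$$
Then
$$D_k=(1+\mu)(V_k+\mu V_{k-1})-\mu N_k.\tag{3.11}$$

*Step 1: the sum of the $Q_k$.* Let $U_k=\|x^k\|^2-\|y^k\|^2$. By (2.1),
$$\|y^{k+1}\|^2-\|y^k\|^2=(1-\mu)(U_k-\mu V_k),$$
so $\sum U_k=\|y^\infty\|^2/(1-\mu)+\mu\sum V_k$. Again by (2.1),
$$\begin{aligned}\|t^{k+1}\|^2-\|z^{k+1}\|^2={}&(1+\kappa)U_{k+1}-(\mu+\beta_k)U_k+\mu\beta_kU_{k-1}\\&+\kappa(1+\kappa)V_{k+1}-\mu(1-\mu)(V_k-\beta_kV_{k-1})-\beta_k(1+\beta_k)D_k .\end{aligned}$$
Multiply by $h_k$ and sum. By (3.3), the total coefficient of each $U_k$ is $\pi_0$. Comparing with (3.10) for $p=0$, and using (3.3) once more, we get
$$\alpha\sum_kQ_k=\sum_k\Big\{\big[\kappa(1+\kappa+\mu)-\kappa\eta_k+(\kappa-1+\mu)\nu_k\big]V_k-(1+\beta_k)b_kD_k\Big\}.$$

We now use the following facts:

- $(1+\beta_k)b_k\le(1+\beta)(\beta-\eta_k)$;
- $\kappa(1+\kappa+\mu)=\beta(1+\beta)(1+\mu)^2+\varepsilon(1+\mu+\kappa+\kappa_0)$;
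- $\sum D_k=(1+\mu)^2\sum V_k-\mu\sum N_k$, by (3.11);
- $(\kappa-1+\mu)\nu_k\ge-\chi_k-\varepsilon\nu_k^-$, because $\kappa_0-1+\mu\le2\beta\mu$;
- $\eta_k+\nu_k^-\le2\beta\le\kappa+\kappa_0$.

With $F_k=(1+\beta)D_k-\kappa_0V_k$, they yield
$$\alpha\sum_kQ_k\ge\sum_k\big\{\mu\beta(1+\beta)N_k+\eta_kF_k-\chi_kV_k+\varepsilon(1+\mu)V_k\big\}.\tag{3.12}$$

*Step 2: the possibly negative terms.* Set
$$\theta=\frac\beta{1+2\beta},\qquad E_k=D_k+\theta D_{k-1}-\theta(1-\mu^2)V_k .$$
Since $\theta(1+\beta)\le\beta$, we have $F_k\le(1+\beta)E_k$. By (3.11), $V_k\le\Lambda(E_k+\mu N_k)$.

Applying the Cauchy–Schwarz inequality to $(1+\mu)v_k=d_k+\mu(v_k+v_{k-1})$ gives
$$(1+\mu)V_k\le2\Big(D_k+\frac{\mu^2}{1+2\mu}N_k\Big).$$
As $2\beta\le1+\beta$, this implies $F_k\ge-(1+\beta)\mu^2N_k/(1+2\mu)$.

By Lemma 3.1 and (3.4), $\Lambda\chi_k\le\max\{\beta^2/2,\beta/5\}\le\beta(1+\beta)/4$. Since $\eta_k^+\le\beta$, we conclude that
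$$\eta_kF_k-\chi_kV_k\ge-m_kE_k-\mu\beta(1+\beta)\Big(\frac\mu{1+2\mu}+\frac14\Big)N_k.\tag{3.13}$$

*Step 3: the sum of the $w_kI_k$.* We have $t^{k+1}-t^k=(1+\kappa)(v_{k+1}-v_k)+(1-\mu)v_k$. The squared norm of this vector exceeds its value for $\kappa=\kappa_0$ by
$$\varepsilon\big[(2+\kappa+\kappa_0)\|v_{k+1}-v_k\|^2+2(1-\mu)\langle v_{k+1}-v_k,v_k\rangle\big]\ge-\varepsilon(1-\mu)^2V_k .$$
The value for $\kappa=\kappa_0$ is
$$\|(1+\kappa_0)v_{k+1}-(\kappa_0+\mu)v_k\|^2=(1+2\beta)^2\big[D_{k+1}-\theta(1-\mu^2)(V_{k+1}-V_k)\big]-\beta(1+\beta)(1-\mu)^2N_{k+1}.$$
This identity is checked by comparing the coefficients of $V_{k+1}$, $V_k$ and $N_{k+1}$, using (3.11).

On the other hand, $z^{k+1}-z^k=(1+\beta_k)d_k-\beta_{k-1}d_{k-1}$ and $1+\beta+\beta_k=(1+2\beta)\varphi_k$. Hence
$$\|z^{k+1}-z^k\|^2\le(1+\beta+\beta_k)\big((1+\beta_k)D_k+\beta D_{k-1}\big)\le(1+2\beta)^2\big[\varphi_k(D_k+\theta D_{k-1})-\theta D_k\big].$$
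Since $\varphi_k\le1$, subtraction gives
$$I_k\ge(1+2\beta)^2(E_{k+1}-\varphi_kE_k)-(1-\mu)^2\big(\beta(1+\beta)N_{k+1}+\varepsilon V_k\big).$$
Multiply by $w_k$, sum, and use (3.5):
$$\sum_kw_kI_k\ge\sum_km_kE_k-\mu\Big(\frac5{12}+\frac{(1-\mu)^3}3\Big)\sum_k\big(\beta(1+\beta)N_k+\varepsilon V_k\big).\tag{3.14}$$

Finally, combine (3.12), (3.13) and (3.14). The terms $m_kE_k$ cancel, and the coefficient of $V_k$ is at least $\varepsilon$. The coefficient of $N_k$ is $\mu\beta(1+\beta)$ times
$$1-\frac\mu{1+2\mu}-\frac14-\frac5{12}-\frac{(1-\mu)^3}3=\frac{1-\mu}3\Big(\frac1{1+2\mu}-(1-\mu)^2\Big).$$
This is nonnegative, because $(1+2\mu)(1-\mu)^2\le1$. □

**Theorem 3.4.** *Let $T:\mathcal H\to\mathcal H$ be nonexpansive with $\mathrm{Fix}(T)\ne\emptyset$, and assume* (C1) *and* (C2). *Let $\{x^k\}$ be generated by aKM, and put*
$$\Theta=\inf_{p\in\mathrm{Fix}(T)}\max\{\|x^{-1}-p\|,\|x^0-p\|,\|y^0-p\|\}.$$
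*Then the following hold, with a constant $C$ depending only on $\lambda,\mu,\beta$:*

*(i) $\{x^k\}$ converges weakly to a point of $\mathrm{Fix}(T)$;*

*(ii) $\sum_{k\ge0}\|Tx^k-x^k\|^2\le C\Theta^2$;*

*(iii) $\|Tx^k-x^k\|\le C\Theta/\sqrt{k+1}$ for all $k\ge0$, and $\sqrt k\,\|Tx^k-x^k\|\to0$.*

*Proof.* Fix $p\in\mathrm{Fix}(T)$, and let $\Theta_p$ be the maximum in the definition of $\Theta$. We use the sequences (3.9) associated with the orbit.

Suppose first that $\beta_k=0$ for all large $k$. For such $k$, (2.1) and nonexpansiveness give
$$\|x^{k+1}-p\|^2+\frac{(1-\lambda)\mu}{1-\mu}\|y^{k+1}-p\|^2\le\|x^k-p\|^2+\frac{(1-\lambda)\mu}{1-\mu}\|y^k-p\|^2-\kappa\|v_{k+1}\|^2 .$$
Hence $v\in\ell^2$, and Lemma 3.3 applies.

The left side of (3.10) is nonpositive for $k\ge1$, so $\alpha\sum_{k\ge1}Q_k\le\|s_1-p\|^2/\alpha\le C\Theta_p^2$. Also $I_k\le0$ for $k\ge2$. The remaining terms $Q_k$ ($k\le0$) and $w_kI_k$ ($k\le1$) involve only $v_0,v_1,v_2$, and they sum to at most $C\Theta_p^2$. Thus
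$$\|v\|_2^2\le C\Theta_p^2.\tag{3.15}$$

For a general sequence $\{\beta_k\}$, replace $\beta_k$ by $0$ for $k>n$. This changes neither $v_0,\dots,v_{n+1}$ nor the constant in (3.15). Letting $n\to\infty$ proves (3.15) in general.

For $k\ge1$,
$$\|Tx^k-x^k\|\le\|r_k\|+2\|z^{k+1}-x^k\|\le\|r_k\|+2\|d_k\|,\tag{3.16}$$
and $\|Tx^0-x^0\|\le2\Theta_p$. Taking the infimum over $p$ gives (ii).

By (3.10), $\|s_{k+1}-p\|^2\le\|s_k-p\|^2+\alpha^2|Q_k|$ for $k\ge1$, and $\sum|Q_k|<\infty$ by (3.15). So $\|s_k-p\|$ converges. Since $x^k-s_k\to0$, the sequence $\|x^k-p\|$ converges as well. Part (i) now follows from (ii) and Lemmas 2.3 and 2.4.

The map $v\mapsto r$ is an isomorphism of $\ell^2$, so Lemma 3.3 shows that $\langle a,Aa\rangle\ge c\|a\|_2^2$ for some $c>0$. For $i,j\ge1$,
$$2\alpha\langle r_i-r_j,\xi_i-\xi_j\rangle=\|Tz^{i+1}-Tz^{j+1}\|^2-\|z^{i+1}-z^{j+1}\|^2\le0 .$$
Hence Lemma 2.2 applies. For $n\ge4$, summing its conclusion over $n/2\le m\le n$ gives
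$$n\|r_n\|^2\le C\sum_{m\ge n/2}\sum_j\hat\vartheta^{|j-m|}\|r_j\|^2 .$$
The right side is the tail of a convergent series whose sum is at most $C\Theta^2$. Therefore $\|r_n\|\le C\Theta/\sqrt n$ and $\sqrt n\,\|r_n\|\to0$.

The sequence $d$ is the image of $r$ under a local matrix, and $r_j=0$ for $j\le-2$. So $d_n$ satisfies the same two estimates, and (3.16) proves (iii). □

**Remark 3.5.** Theorem 3.4 contains [13, Theorem 3.1]. Indeed, with $\beta=\sup\beta_k$, condition (1.2) implies
$$\lambda\beta(1+\beta)(\lambda+\mu)+\lambda-1<0 .$$
The left side increases with $\lambda$. At $\lambda=1/(1+\beta+\beta\mu)$ it equals $\lambda(1-\lambda)\beta^2\mu\ge0$. So (1.2) implies (C2), and it is strictly more restrictive when $\beta\mu>0$.

## 4. Examples

In this section $\mathcal H=\mathbb C$, viewed as $\mathbb R^2$. Let $Tx=\omega x$ with $|\omega|=1$, and let $\beta_k\equiv\beta$. For $\zeta\notin\{0,\mu\}$, the sequences $x^k=\zeta^k$ and $y^k=(1-\mu)\zeta^k/(\zeta-\mu)$ solve (1.1) if and only if
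$$\mathcal P(\zeta,\omega):=\zeta-\frac{(1-\lambda)(1-\mu)\zeta}{\zeta-\mu}-\lambda\omega\Big(1+\beta-\frac\beta\zeta\Big)=0 .$$

**Example 4.1** (Condition (C2) is necessary)**.** Let $\lambda(1+\beta+\beta\mu)\ge1$ and $\omega=-1$. Then
$$\mathcal P(-1,-1)=\frac{2\big(\lambda(1+\beta+\beta\mu)-1\big)}{1+\mu}\ge0,$$
while $\mathcal P(\zeta,-1)\to-\infty$ as $\zeta\to-\infty$. So there is a real root $\zeta\le-1$, and $x^k=\zeta^k$ does not converge. This orbit is real, so the example works in every nonzero Hilbert space.

**Example 4.2** (The exponent $1/2$ is optimal)**.** Let $\lambda,\mu,\beta$ satisfy (C1) and (C2). We have $\mathcal P(1,1)=0$ and
$$\partial_\zeta\mathcal P(1,1)=1-\lambda\beta+\frac{(1-\lambda)\mu}{1-\mu}>0 .$$
For $\omega=e^{\mathrm is}$ with small $s$, the implicit function theorem gives a root $\zeta=1+\mathrm ias+O(s^2)$ with $a\in\mathbb R$. Thus $|\zeta|=1+O(s^2)$, and $\Theta$ stays bounded as $s\to0$. Choosing $s=k^{-1/2}$ gives, for large $k$,
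$$\|Tx^k-x^k\|=|e^{\mathrm is}-1|\,|\zeta|^k\ge c/\sqrt k ,$$
with $c>0$ independent of $k$. So the order of the uniform bound in Theorem 3.4(iii) cannot be improved for any admissible $(\lambda,\mu,\beta)$.

**Example 4.3** (A common fixed point is not enough)**.** Let $\lambda=1/3$ and $\beta=1$, so that (C2) holds for every $\mu\in[0,1)$. We construct $\mu<1$, parameters $\beta_k\in\{0,1\}$ and rotations $T_kx=\omega_kx$ for which (1.1), with $T_k$ in place of $T$, has an unbounded orbit.

First let $\mu=1$ and $x^{-1}=x^0=y^0=1$, and put $u_k=3(x^k-1)$. Then $y^k\equiv1$ and
$$1+u_{k+1}=\omega_k\Big(1+\tfrac13\big(u_k+\beta_k(u_k-u_{k-1})\big)\Big).$$
Take $\beta_k=1$ for $0\le k\le4$, and take $\beta_k=0$, $\omega_k=1$ for $k\ge5$. For small $s>0$, choose $\omega_0,\dots,\omega_4$ so that $\operatorname{Re}(1+u_k)>0$ and
$$\operatorname{Im}(u_1,\dots,u_5)=s\,(1,-2,1,0,0).$$
The numbers $a_k=|1+u_k|^2-1$ satisfy, for $0\le k\le4$,
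$$a_{k+1}=\tfrac13(2a_k-a_{k-1})+\tfrac23|u_{k-1}|^2-\tfrac29|u_k+u_{k-1}|^2 .$$
Since $2\operatorname{Re}u_k=a_k-|u_k|^2=O(s^2)$, this gives
$$(a_1,\dots,a_5)=s^2\big(0,-\tfrac29,\tfrac8{27},\tfrac{220}{81},\tfrac{524}{243}\big)+O(s^4).$$
Also $u_k=3^{5-k}u_5$ for $k\ge5$. Hence
$$2\sum_k\operatorname{Re}u_k=a_1+\dots+a_4+\tfrac32a_5-6s^2+O(s^4)=\tfrac2{81}s^2+O(s^4).$$
Fix $s$ so that this is positive.

Now repeat the first $n$ pairs $(\beta_k,\omega_k)$ periodically, and consider the linear map of one period acting on $(y^0,x^0,x^{-1})$. For $\mu=1$, it leaves $y^0$ unchanged, and its block acting on $(x^0,x^{-1})$ has norm $O(3^{-n})$. For large $n$, the eigenvalue $1$ is therefore simple. Its eigenvector with $y^0=1$ lies within $O(3^{-n})$ of $(1,1,1)$, so the corresponding orbit satisfies
$$\operatorname{Re}\sum_{k=0}^{n-1}(x^k-y^k)>0 .$$

Fix such an $n$. A simple eigenvalue and its normalized eigenvector depend continuously on $\mu$, so this inequality persists for $\mu<1$ close to $1$. The eigenvalue then equals
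$$y^n=1+(1-\mu)\sum_{k=0}^{n-1}(x^k-y^k),$$
which has real part greater than $1$. The orbit is unbounded.

All the $T_k$ fix $0$ and satisfy $|T_kz|=|z|$. Thus Theorem 3.4 cannot be deduced from the inequality $\|Tz-p\|\le\|z-p\|$ alone.

## 5. Conclusion

For constant $\lambda$, constant $\mu\in[0,1)$ and inertial parameters in $[0,\beta]\subset[0,1]$, the condition $0<\lambda<1/(1+\beta+\beta\mu)$ describes exactly when the accelerated KM iteration converges weakly for every nonexpansive mapping with a fixed point and every choice of inertial parameters. Arbitrary variation of $\beta_k$ costs nothing in the range of $\lambda$, and the last-iterate residual remains $o(1/\sqrt k)$. The constant in the rate has not been optimized. Inertial parameters larger than one, and variable $\lambda$ or $\mu$, are not covered here.

## References

[1] H. H. Bauschke and P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, Cham, 2nd edition, 2017.

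[2] R. I. Boţ and D.-K. Nguyen. Fast Krasnosel'skiĭ–Mann algorithm with a convergence rate of the fixed point iteration of $o(1/k)$. *SIAM Journal on Numerical Analysis*, 61:2813–2843, 2023.

[3] R. Cominetti, J. A. Soto, and J. Vaisman. On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis. *Israel Journal of Mathematics*, 199:757–772, 2014.

[4] D. Cortild and J. Peypouquet. Krasnoselskii–Mann iterations: inertia, perturbations and approximation. *Journal of Optimization Theory and Applications*, 204:Article 35, 2025.

[5] D. Davis and W. Yin. Convergence rate analysis of several splitting schemes. In *Splitting Methods in Communication, Imaging, Science, and Engineering*, pages 115–163. Springer, Cham, 2016.

[6] Q. L. Dong, Y. J. Cho, and T. M. Rassias. General inertial Mann algorithms and their convergence analysis for nonexpansive mappings. In *Applications of Nonlinear Analysis*, Springer Optimization and Its Applications, vol. 134. Springer, Cham, 2018.

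[7] Q. L. Dong, X. H. Li, and Y. J. Cho. Multi-step inertial Krasnosel'skiĭ–Mann iteration with new inertial parameters arrays. *Journal of Fixed Point Theory and Applications*, 23:Article 44, 2021.

[8] Y. Drori and M. Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. *Mathematical Programming*, 145:451–482, 2014.

[9] Y. Kobayashi. Difference approximation of Cauchy problems for quasi-dissipative operators and generation of nonlinear semigroups. *Journal of the Mathematical Society of Japan*, 27:640–665, 1975.

[10] A. Kolmogoroff. Zur Theorie der Markoffschen Ketten. *Mathematische Annalen*, 112:155–160, 1936.

[11] M. A. Krasnosel'skiĭ. Two remarks on the method of successive approximations. *Uspekhi Matematicheskikh Nauk*, 10:123–127, 1955.

[12] L. Lessard, B. Recht, and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM Journal on Optimization*, 26:57–95, 2016.

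[13] F. Lv and F. Mo. Accelerated Krasnosel'skiĭ–Mann iteration via convex combination and inertial techniques. *Fixed Point Methods and Optimization*, 3(2):138–146, 2026.

[14] Y. Malitsky. Golden ratio algorithms for variational inequalities. *Mathematical Programming*, 184:383–410, 2020.

[15] W. R. Mann. Mean value methods in iteration. *Proceedings of the American Mathematical Society*, 4:506–510, 1953.

[16] J. J. Maulén, I. Fierro, and J. Peypouquet. Inertial Krasnoselskii–Mann iterations. *Set-Valued and Variational Analysis*, 32:Article 10, 2024.
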